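# Arbitrarily high-order approximation of steady regime-switching optimality equations for dam-reservoir systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The steady optimality equation of a reservoir with regime-switching inflow is a weakly coupled system of Hamilton–Jacobi equations with a state constraint and a discontinuous source term. Its solution has kinks, and a third-order discretization has been observed to converge only at first order. We prove that this loss is avoidable. We assume finitely many regimes, a positive discount rate, a dam that can raise and lower the water volume in every regime, and time-independent data that are piecewise smooth up to power singularities. Nothing is assumed about the solution. For every $k\ge1$, an adaptive algorithm computes a piecewise polynomial of degree $k$ on $O(N)$ cells with maximum-norm error $O(N^{-(k+1)})$. It takes $O(N)$ operations in the real-number model with root extraction. The basis is a regularity theorem of DeVore–Lucier type for coupled systems. That theorem fails in a finite-horizon example with a smooth time-dependent target discharge and a convex penalty. The results are asymptotic, and no numerical experiments are reported.

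# 1. Introduction

Operating a dam means trading the demand for water against the condition of the reservoir and of the river below it. When the inflow is a Markov chain, dynamic programming gives one Hamilton–Jacobi equation for each inflow regime. The operation policy is read from the derivative of the solution, so the solution must be computed accurately.

Yoshioka and Yoshioka [1] formulated such a model, with a state constraint and a penalty that jumps when the volume leaves a prescribed range. They computed steady solutions with a third-order weighted essentially non-oscillatory (WENO) scheme [2] and measured first-order convergence. Their paper ends by asking for a method that attains genuinely higher order for this equation. A loss of order is also reported for a related river model [3].

General numerical theory does not answer the question. Monotone schemes converge [4], with the classical order $1/2$ [5]. Filtered schemes retain convergence and are consistent to high order where the solution is smooth [6]. Basti and Camilli [7] recently proved convergence of some nonmonotone schemes. For a coupled system with kinks, Hammett et al. [8] observe second-order nodal accuracy of an algorithm whose convergence they leave unproved.

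The closest earlier work concerns single equations. DeVore and Lucier [9, 10] showed that one-dimensional scalar conservation laws with uniformly convex flux preserve high-order approximability by piecewise polynomials with free knots. Hong [11] obtained a result for scalar Hamilton–Jacobi equations and piecewise quadratics. Coupling creates a new difficulty, because a singularity in one regime enters the source term of the others. Solving the equations in turn to accuracy $\varepsilon$ takes about $\log(1/\varepsilon)$ sweeps. Each sweep may multiply the number of pieces, so this argument gives only some finite order. We know of no earlier theorem that gives every order for a coupled system.

This paper answers the question of [1] for the steady equation, under assumptions (A1)–(A3) below. These assumptions include the steady test case and the dam application of [1].

- **Theorem 1.** The value function is approximable at order $k+1$ by continuous piecewise polynomials of any degree $k\ge1$.
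- **Theorem 2.** This can fail for a finite horizon and a smooth time-dependent target discharge. With a quadratic cost and a suitable convex penalty, no degree gives an order above four.
- **Theorem 3.** The approximations of Theorem 1 can be computed at linear cost in the real-number model, provided that the data can be approximated constructively.

The proof of Theorem 1 does not count kinks. It shows that, outside a few short intervals, either the solution is close to an explicit function or one regime obeys a strongly contracting ordinary differential equation. That regime is then eliminated, and we use induction on the number of regimes.

Several tools are borrowed. The repeated improvement of a polynomial approximation follows the pattern of Caffarelli [12]. Counting pieces through semialgebraic complexity is Yomdin's method [13]. The algorithm combines defect correction [14] with the coarsening principle of Cohen, Dahmen and DeVore [15].

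Section 2 describes the model. Section 3 proves Theorems 1 and 2. Section 4 presents the algorithm and proves Theorem 3. Section 5 concludes.

# 2. Mathematical model

## 2.1 Water balance dynamics

The water volume is normalized to lie in $\Omega=[0,1]$. The inflow regime $\alpha_t$ is a Markov chain on a finite set $J$, with switching rates $\lambda_{ij}\ge0$. As in [1],

$$\frac{dV_t}{dt}=Q_{\alpha_t}-q_t+\varpi(V_t).$$

Here $Q_i$ is the inflow in regime $i$, and $\varpi$ accounts for rainfall and evaporation. A discharge $q$ is admissible if it is progressively measurable, takes values in $[\underline q,\bar q]$, and keeps $V_t$ in $\Omega$. We retain the capacity assumption of [1].

**(A1)** The function $\varpi$ is Lipschitz, and $\underline q+\kappa\le Q_i+\varpi(v)\le\bar q-\kappa$ for some $\kappa>0$ and all $i,v$.

## 2.2 Objective function and the optimality equation

For a discount rate $\delta>0$, the value function is

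$$\Phi_i(v)=\inf_q\ \mathbb E_{v,i}\int_0^\infty e^{-\delta t}\{f_{\alpha_t}(q_t)+g_{\alpha_t}(V_t)\}\,dt .$$

**(A2)** Each $f_i$ is continuous. Each $g_i$ is continuous except for finitely many interior jumps, where it takes the smaller one-sided limit.

We write $\|\cdot\|$ for the essential supremum, taken over all components.

***Definition 1.*** *A function on a compact interval is rapidly approximable if for every $\gamma>0$ there are $d$ and $C$ with the following property. For every $\varepsilon\in(0,1)$, the function is within $\varepsilon$ of a piecewise polynomial of degree at most $d$ with at most $C\varepsilon^{-\gamma}$ pieces.*

**(A3)** The functions $f_i$, $g_i$ and $\varpi$ are rapidly approximable.

Piecewise $C^\infty$ functions are rapidly approximable, by interpolation on uniform meshes. So are $|q-c|^s$ and $(c-q)_+^s$ for $s>0$, by interpolation on geometrically graded meshes. Sums preserve the property. Thus (A2) and (A3) cover the costs of [1],

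$$f_i(q)=\frac{|q-\hat q_i|^{m_1+1}}{m_1+1}+c_1\frac{(\tilde q_i-q)_+^{m_2+1}}{m_2+1},\qquad g_i(v)=c_2\chi_{\{v\notin[v_-,v_+]\}},\tag{1}$$

for all real $m_1,m_2>0$. We do not assume in general that $f_i$ is convex.

Set $(Au)_i=\delta u_i+\sum_{j\ne i}\lambda_{ij}(u_i-u_j)$ and

$$H_i(v,p)=\max_{\underline q\le q\le\bar q}\{(q-Q_i-\varpi(v))p-f_i(q)\}-g_i(v).$$

The steady optimality equation is

$$(Au)_i+H_i(v,u_i')=0,\qquad i\in J,\tag{2}$$

which we abbreviate to $Au+H(v,u')=0$. Each $H_i$ is convex in $p$. If $B$ bounds $|f_i|+|g_i|$, then

$$H_i(v,p)\ge\kappa|p|-B,\qquad H_i(v,0)\le B.\tag{3}$$

We use only three properties of $A$. Its off-diagonal entries are nonpositive, its row sums are at least $\delta$, and its maximum-norm operator norm is at most some $\Lambda$. Principal submatrices inherit them. They imply

$$y_i=\max_jy_j\ge0\ \Longrightarrow\ (Ay)_i\ge\delta y_i,\qquad \|A^{-1}\|\le1/\delta.\tag{4}$$

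Throughout, $C_0$ denotes constants that depend only on $\delta$ and $\Lambda$.

# 3. Mathematical analysis

Let $E_{k,N}(\psi)$ be the infimum of $\|\psi-U\|$ over piecewise polynomials $U$ of degree at most $k$ with at most $N$ pieces.

***Theorem 1.*** *Assume (A1)–(A3). Then each $\Phi_i$ is rapidly approximable. Moreover, for every $k\ge1$ there is $C$ such that*

$$E_{k,N}(\Phi_i)\le CN^{-(k+1)}\qquad(N\ge1).$$

*The approximations can be taken continuous.*

The exponent is that of smooth functions. It cannot be improved if $\Phi_i$ has a continuous nonzero derivative of order $k+1$ on some interval.

## 3.1 Maximal subsolutions

Convexity allows the following formulation, in which jumps of $g_i$ need no special treatment.

***Definition 2.*** *A subsolution on a compact interval $I$ is a Lipschitz function $y$ with $Ay+H(v,y')\le0$ almost everywhere. A solution on $I$ is a subsolution $u$ that dominates every subsolution $y$ with $y\le u$ at both ends of $I$.*

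The componentwise maximum of two subsolutions is a subsolution, because the off-diagonal entries of $A$ are nonpositive. Bounded families of subsolutions are equi-Lipschitz by (3). Their uniform limits are subsolutions by convexity.

By (3) and (4), the constant $-B/\delta$ is a subsolution, and no subsolution exceeds $B/\delta$. Hence there is a largest subsolution on $\Omega$, and it is a solution.

***Lemma 1.*** *Let $u$ be a solution on $I$.*

*(a) Its restriction to a subinterval is a solution. Also, $(u_i)_{i\ne j}$ is a solution of the system obtained by deleting equation $j$ and regarding $u_j$ as a source.*

*(b) If $y$ is Lipschitz, $Ay+H(v,y')\le e$ almost everywhere, and $y\le u+e$ at the ends, where $e\ge0$, then $y\le u+C_0e$.*

*(c) If functions of $v$ bounded by $e$ are added to the $H_i$, the new system has a solution within $e/\delta$ of $u$.*

*(d) If $H$ is continuous, then $u$ is a viscosity solution in the interior. In particular, (2) holds almost everywhere.*

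**(Proof of Lemma 1)**

For (a), take the maximum of $u$ and a competitor, and complete it by $u$ outside the subinterval or in component $j$. The result is a subsolution of the whole system with the boundary values of $u$.

For (b), subtract the constant $\max\{e,e/\delta\}$ from $y$.

For (c), take the largest subsolution of the new system that is at most $u$ at the ends. It is a solution. It dominates $u-e/\delta$, and subtracting $e/\delta$ from it gives a subsolution of the old system.

For (d), an almost-everywhere subsolution of a continuous convex equation is a viscosity subsolution [16, Section II.5]. Suppose the supersolution inequality fails at a strict local minimum of $u_i-\psi$, normalized to be zero. Replacing $u_i$ nearby by $\max\{u_i,\psi+t\}$, with small $t>0$, gives a larger subsolution. This is impossible. □

***Lemma 2.*** *Under (A1) and (A2), $\Phi$ is the largest subsolution on $\Omega$.*

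**(Proof of Lemma 2)**

The discharge $Q_{\alpha_t}+\varpi(V_t)$ holds the volume fixed, so $\Phi$ is bounded. Until the regime switches, we can steer from $v$ to $\tilde v$ in time at most $|v-\tilde v|/\kappa$. A switch during this time has probability $O(|v-\tilde v|)$. Hence $\Phi$ is Lipschitz.

Let $v$ be an interior point where $\Phi_i$ is differentiable and $g_i$ is continuous. Use a constant discharge $q$ until time $t$ or the first switch, and a nearly optimal one afterwards. Letting $t\to0$ gives

$$(Ay)_i(v)\le (Q_i-q+\varpi(v))\,y_i'(v)+f_i(q)+g_i(v)\tag{5}$$

for $y=\Phi$. So $\Phi$ is a subsolution.

Conversely, let $y$ be a subsolution. Then (5) holds for all $q$ outside a null set of $v$. The holding discharge gives

$$(Ay)_i(v)\le f_i(Q_i+\varpi(v))+g_i(v).$$

By (A2), this last inequality extends to every $v$. Along an admissible path, $dV_t/dt=0$ at almost every time spent in the null set. Consequently, for almost every $t$,

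$$(Ay)_{\alpha_t}(V_t)-\frac{d}{dt}y_{\alpha_t}(V_t)\le f_{\alpha_t}(q_t)+g_{\alpha_t}(V_t).$$

Dynkin's formula gives $y\le\Phi$. □

We will not need the comparison theorem of [1].

## 3.2 Polynomial systems

A system (2) satisfying (3) has *type $(d,M)$* on $I\subset\Omega$ if:

- $\varpi$ and the $g_i$ are polynomials of degree at most $d$ on $I$;
- the $f_i$ are continuous piecewise polynomials of degree at most $d$, with at most $M$ pieces.

In Sections 3.2–3.5, $C$ may depend on $d,|J|,\delta,\Lambda,\kappa,B$ and on an exponent $\gamma$. It does not depend on $I$, on $M$, or otherwise on the polynomial coefficients. The letter $a$ denotes exponents depending only on $|J|$ and $\gamma$. **It is essential that $a$ does not depend on $d$.**

We use the following consequence of cylindrical algebraic decomposition [17, Chapters 5 and 11].

***Lemma 3.*** *Let a subset of $\mathbb R$, or the graph of a function of one variable, be defined by a first-order formula over the reals. Suppose the formula has at most $\nu$ variables and at most $M$ polynomial inequalities of degree at most $d$. Then $\mathbb R$ can be cut at $C(d,\nu)M^{a(\nu)}$ points so that, on each resulting open interval:*

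- *membership in the set is constant;*
- *the function is either undefined or an analytic branch of an algebraic function of degree at most $C(d,\nu)$.*

*The cuts and branches can be computed in $C(d,\nu)M^{a(\nu)}$ operations.*

An operation is an arithmetic operation, a comparison, or the extraction of the real roots of a polynomial of bounded degree.

We call such sets and functions *definable*. Below, they are obtained from the $H_i$ and polynomials by a fixed number of algebraic operations, minimizations and differentiations. Thus $\nu$ is bounded in terms of $|J|$, and there are at most $CM$ inequalities.

***Lemma 4.*** *Let $\psi$ be definable on an interval of length at most one, with $|\psi|\le1$. For $\gamma>0$ and $\varepsilon\in(0,1)$, a primitive of $\psi$ is within $\varepsilon$ of a piecewise polynomial of degree at most $C$ with at most $CM^a\varepsilon^{-\gamma}$ pieces. It can be computed with that many operations. Here $a$ is independent of $\gamma$ as well.*

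**(Proof of Lemma 4)**

This is the elementary one-dimensional argument of [13]. Fix an integer $r>1/\gamma$. Apply Lemma 3, and cut each branch at the at most $C$ sign changes of $\psi^{(r)}$ and $\psi^{(r+1)}$. On a resulting interval $T$, the function $|\psi^{(r)}|$ is monotone. An $r$-th difference, taken in the direction in which it increases, gives

$$|\psi^{(r)}(x)|\le C\operatorname{dist}(x,\partial T)^{-r}.$$

Approximate $\psi$ by zero on the two end parts of length $\varepsilon|T|/2$. Cut the rest dyadically towards the ends, and cut each dyadic part into $\lceil\varepsilon^{-1/r}\rceil$ equal cells. Interpolation of degree $r-1$ has total $L^1(T)$ error at most $C\varepsilon|T|$. Integrate, and replace $\varepsilon$ by $\varepsilon/C$. □

Let $u$ solve a system of type $(d,M)$ on $I$. Let $P$ be a vector of polynomials of degree at most $d$, with $\|u-P\|\le\sigma$. Put $v=v_0+\ell x$, where $\ell\ge|I|$, and set

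$$w=\frac{u-P}{\sigma},\qquad G_i(x,p)=\frac{H_i\big(v,P_i'(v)+\sigma p/\ell\big)+(AP)_i(v)}{\sigma}.\tag{6}$$

Then $w$ is a solution of the *normalized system* $Aw+G(x,w')=0$ on an interval of length at most one. It satisfies $|w|\le1$ and $|Aw|\le\Lambda$. The functions $G_i$ are continuous, and they are convex and coercive in $p$. Write

$$S_i(x,c)=\{p:G_i(x,p)\le c\}=[p_i^-(x,c),\,p_i^+(x,c)]$$

when this set is nonempty. The endpoint $p_i^+$ is concave and nondecreasing in $c$, and so is $-p_i^-$. Let $R\ge8$ be a bound for $|p|$ on all the sets $S_i(x,2\Lambda+1)$.

## 3.3 Oscillation of the error

The next lemma finds a mesh on which the unknown error $w$ is almost constant. Only $G$ is needed to construct it.

For $1/R\le\eta\le1/8$, a *level* is a multiple of $\eta$ in $[-2\Lambda-1,2\Lambda+1]$. The largest level is denoted by $c^*$.

***Lemma 5.*** *With at most $CM^a\eta^{-3}\log^2R$ operations, one can construct a mesh of at most that many cells with the following properties.*

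*(a) On each open cell, each $p_i^\pm(\cdot,c)$ with $c$ a level is either undefined or of constant sign, possibly zero.*

*(b) On each cell, every $w_i$ oscillates by at most $C_0\eta$.*

**(Proof of Lemma 5)**

Consider the slope grid $\pm((1+\eta)^n-1)$, $n\ge0$, continued until it passes $\pm R$. Use Lemma 3 to cut the interval into $CM^a\eta^{-2}\log R$ pieces. On the interior of each, we require every $p_i^\pm(\cdot,c)$ to be undefined throughout, or to stay at one grid point, or to stay in one gap of the grid. This gives (a).

Fix a piece $T$. If $x,\tilde x$ are interior points, $c$ is a level and $p\in S_i(\tilde x,c)$, then the point $\pi$ of $S_i(x,c)$ nearest to $p$ satisfies

$$|\pi-p|\le\eta(1+|p|).\tag{7}$$

Indeed, either $\pi=p$, or both lie in one gap of the grid.

Let $\chi$ be a Lipschitz map of $T$ onto itself that fixes the ends and satisfies $|\chi'-1|\le\eta$. Put $z=w\circ\chi$. We claim that

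$$z\le w+C_0\eta\quad\text{on }T.\tag{8}$$

Fix $i$. For almost every $x$, put $p=w_i'(\chi(x))$, and let $c$ be the least level not below $-(Az)_i(x)$. Then $p\in S_i(\chi(x),c)$. Let $\pi$ be as in (7). We define $\tilde z_i$ through its derivative, starting from the value of $z_i$ at the left end.

*Case 1: $0\notin S_i(\cdot,c^*)$ in the interior of $T$.* By (a), $w_i$ is monotone, so $\int_T|z_i'|\le2$. Set $\tilde z_i'=\pi$. Then $G_i(x,\tilde z_i')\le c$, and

$$|\tilde z_i'-z_i'|\le3\eta|z_i'|+\eta .$$

Hence $|\tilde z_i-z_i|\le7\eta$.

*Case 2: $0\in S_i(\cdot,c^*)$ throughout the interior.* Where $|p|\ge1$, set $\tilde z_i'=(1-3\eta)z_i'$. By (7), the ratio $\pi/z_i'$ lies in $[1-3\eta,1+4\eta]$. So $\tilde z_i'=t\pi$ with $1-7\eta\le t\le1$, and convexity gives

$$G_i(x,\tilde z_i')\le tc+(1-t)c^*\le c+C_0\eta.$$

Where $|p|<1$, set $\tilde z_i'=\pi$, which differs from $(1-3\eta)z_i'$ by at most $7\eta$. Integrating, and using $|z_i|\le1$, we obtain $|\tilde z_i-z_i|\le13\eta$.

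By (a), these cases are exhaustive. Thus $A\tilde z+G(x,\tilde z')\le C_0\eta$, and $\tilde z\le w+C_0\eta$ at the ends of $T$. Lemma 1(b) proves (8).

If $|x-\tilde x|\le\eta\operatorname{dist}(x,\partial T)$, some piecewise linear $\chi$ of this kind sends $x$ to $\tilde x$. Cut $T$ at its midpoint, and cut each half at distances $(\eta/R)(1+\eta)^n$ from its outer end. On the two end cells, (b) follows from $|w'|\le R$. On every other cell it follows from (8), applied in both directions. Each $T$ yields at most $C\eta^{-1}\log R$ cells. □

## 3.4 Improvement or elimination

In this subsection the normalized interval is $[0,1]$. The parameter $K$ is larger than a constant depending only on $\delta$ and $\Lambda$, and we take $R\ge K^4$. Define

$$\phi_i(x)=\min_{p}\big\{\max(G_i(x,p),-\Lambda)+K^{-4}|p|\big\},\qquad W=-A^{-1}\phi .\tag{9}$$

These functions are continuous and definable. Informally, $W$ is the cost of remaining at $x$ forever, with very slow motions allowed.

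***Lemma 6.*** *The interval $[0,1]$ can be cut into at most $CM^a$ intervals, each of one of three kinds.*

- ***Short:*** *its length is at most $C_0/K$.*
- ***Passive:*** *$|w-W|\le C_0/K$ on it.*
- ***Active:*** *$\max_j\{-(Aw)_j-\phi_j\}\ge\delta/(2K^2)$ at each of its points.*

*On passive and active intervals, $|\phi|\le\Lambda+1$ and $|\phi'|\le K$.*

**(Proof of Lemma 6)**

Set $\Sigma_i(x)=S_i(x,\phi_i(x)+1/K)$. It is a nonempty interval, since it contains a minimizer in (9).

By Lemma 3, cut $[0,1]$ into $CM^a$ intervals on whose interiors $\phi$ is $C^1$ and each of the following conditions holds everywhere or nowhere:

$$\phi_i>\Lambda+1,\qquad \pm\phi_i'>K,\qquad S_i(x,\Lambda)\subset(0,\infty),$$

$$\Sigma_i\subset(-\infty,\,W_i'-1/K),\qquad \Sigma_i\subset(W_i'+1/K,\,\infty).\tag{10}$$

Suppose $\phi_i>\Lambda+1$ on one of them. Then $S_i(x,\Lambda)$ misses $[-K^4,K^4]$ and stays on one side of it. This set contains $w_i'$ almost everywhere, so the interval has length at most $2K^{-4}$.

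Otherwise $|\phi|\le\Lambda+1$. If also $|\phi_i'|>K$ for some $i$, the interval is again short.

Let $T$ be a remaining interval, of length more than $4/K$. On $T$ we have $|W|\le C_0$ and $|W'|\le C_0K$. Let $T_1$ and $T_2$ consist of the points at distance at least $1/K$ and $2/K$ from its ends. The discarded end parts are short. Put $z=W-w$, so that $Az=-Aw-\phi$.

*Step 1: $z\ge-C_0K^{-3}$ on $T_1$.* Fix $\xi\in T_1$ and a constant $\beta=\beta(\delta,\Lambda)>\sup_T|z|$. Maximize

$$-z_i(x)-\beta K^2(x-\xi)^2$$

over $i$ and $|x-\xi|\le1/K$. A positive maximum is attained at an interior point $x$. The viscosity subsolution inequality there gives $G_i(x,p)\le-(Aw)_i$ for some $|p|\le C_0K$. Also $-\Lambda\le-(Aw)_i$. By (9),

$$\phi_i\le-(Aw)_i+C_0K^{-3},$$

that is, $-(Az)_i\le C_0K^{-3}$. Now (4) gives $-z_i(x)\le C_0K^{-3}$, which proves the claim.

*Step 2: one of the inclusions (10) holds.* Suppose it is the first, for the index $i$. At a point of $T_1$ where $z_i\le K^{-2}$, Step 1 gives

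$$(Az)_i\le\Lambda K^{-2}+C_0K^{-3}\le1/K.$$

At almost every such point,

$$G_i(x,w_i')\le-(Aw)_i=\phi_i+(Az)_i\le\phi_i+1/K.$$

Hence $w_i'\in\Sigma_i$, and so $z_i'>1/K$.

Thus $z_i$ starts above $-C_0K^{-3}$ at the left end of $T_1$, and increases at rate at least $1/K$ whenever it is below $K^{-2}$. It follows that $z_i\ge K^{-2}/2$ on $T_2$. By (4), $T_2$ is active. The second inclusion is symmetric.

*Step 3: no inclusion in (10) holds.* For each $i$, the point $\pi_i(x)$ of $\Sigma_i(x)$ nearest to $W_i'(x)$ is then within $1/K$ of it. Let $[x_0,x_1]$ be the convex hull of

$$\{x\in T_1:\max_jz_j(x)\le K^{-2}\},$$

which may be empty. By (4), the at most two remaining parts of $T_1$ are active.

On the hull, put $\tilde W=W(x_0)+\int_{x_0}^x\pi$. Then $|\tilde W-W|\le1/K$, and

$$A\tilde W+G(x,\tilde W')\le(\Lambda+1)/K .$$

At $x_0$ and $x_1$ we have $\tilde W\le w+2/K$. Lemma 1(b) gives $w\ge W-C_0/K$ on the hull. With Step 1, the hull is passive. □

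***Lemma 7.*** *An active interval can be cut into at most $CM^aK^{12}\log^2R$ cells $T$ with the following properties. On $T$, each $w_i$ oscillates by at most $K^{-3}$. Moreover, there are an index $j$ and a sign such that, for every measurable $\tilde w$ with $|\tilde w-w|\le e\le K^{-3}$,*

$$\int_T\big|p_j^\pm\big(x,-(A\tilde w)_j\big)-w_j'\big|\,dx\le C_0K^{-2}e .\tag{11}$$

*In particular, the integrand is defined.*

**(Proof of Lemma 7)**

Apply Lemma 5 with $\eta=K^{-4}$, and subdivide so that all cells have length at most $K^{-8}$. On a cell, both $w$ and $Aw+\phi$ oscillate by at most $C_0K^{-4}$. Hence there is one index $j$ such that, throughout the cell,

$$c(x):=-(Aw)_j(x)\ge\phi_j(x)+\tau,\qquad \tau=\delta/(4K^2).$$

A minimizer $p_*(x)$ in (9) satisfies

$$G_j(x,p_*)\le c(x)-\tau,\qquad |p_*|\le(2\Lambda+1)K^4.\tag{12}$$

By (12), the functions $p_j^\pm(x,c(x))$ are continuous and distinct. They are the only two roots of $G_j(x,\cdot)=c(x)$. By Lemma 1(d), $w_j'$ equals one of them almost everywhere.

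Let $\psi$ be a primitive of their average. Then $G_j(x,\psi')<c(x)$. By the supersolution property, $w_j-\psi$ has no interior local minimum. It is therefore nondecreasing up to some point and nonincreasing afterwards. Cut the cell there. Then $w_j'=p_j^+(x,c(x))$ on the left part, and $w_j'=p_j^-(x,c(x))$ on the right part.

Let $T$ be the left part. For $|\tilde c-c(x)|\le\tau$, concavity and (12) give

$$|p_j^+(x,\tilde c)-w_j'|\le\frac{|\tilde c-c(x)|}{\tau}\big\{p_j^+(x,c(x))-p_j^+(x,c(x)-\tau)\big\}\le\frac{|\tilde c-c(x)|}{\tau}(w_j'-p_*).$$

Moreover,

$$\int_T(w_j'-p_*)\,dx\le C_0K^{-4}+C_0K^4|T|\le C_0K^{-4}.$$

Take $\tilde c=-(A\tilde w)_j$, for which $|\tilde c-c|\le\Lambda e\le\tau$. This proves (11). The right part is symmetric. □

## 3.5 Approximation at every order

***Proposition 1.*** *Let $u$ be a solution of a system of type $(d,M)$ on $I$, with $|u|\le B$. For $\gamma>0$ and $\varepsilon\in(0,1)$, it is within $\varepsilon$ of a piecewise polynomial of degree at most $C$ with at most $CM^a\varepsilon^{-\gamma}$ pieces.*

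**(Proof of Proposition 1)**

We use induction on $|J|$, the empty system being trivial. By (3), $u$ has a Lipschitz constant $L\le C$. We may therefore assume that $\varepsilon$ is below a threshold independent of $M$. Fix an integer $n\ge\max\{4,13/\gamma\}$, and set

$$K=\varepsilon^{-1/n},\qquad \gamma'=1/(8n^2).$$

Write $X$ for any bound of the form $CM^a\varepsilon^{-\gamma'}$. Each recursion below has at most $5n$ stages. Degrees, and hence the constants $C$, grow from stage to stage but remain bounded. The exponent $a$ is not affected by this growth.

*Step 1: patches.* A patch is a triple $(T,P,\sigma)$, where $P$ is polynomial and $|u-P|\le\sigma\le B$ on $T$. Start with $(I,0,B)$. A patch is finished if $\sigma\le\varepsilon$ or $L|T|\le\varepsilon$. In either case one polynomial approximates $u$ within $\varepsilon$ on $T$.

Normalize an unfinished patch by (6), with $\ell=|T|$. Markov's inequality gives $|T||P'|\le C$, so (3) allows $R=C/\varepsilon$. Apply Lemma 6.

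- A short interval becomes a new patch, with the same $P$ and $\sigma$.
- On a passive interval, Lemma 4 applied to a multiple of $W'$ approximates $W$ within $1/K$ by $X$ polynomial pieces $\tilde W$. Each piece becomes a new patch, with polynomial $P+\sigma\tilde W$ and error $C_0\sigma/K$.
- Active intervals are set aside.

Each patch has at most $X$ children. The product $\sigma|T|$ decreases from parent to child by a factor of at least $K/C_0\ge K^{1/2}$. For an unfinished patch it exceeds $\varepsilon^2/L$. For small $\varepsilon$ there are therefore fewer than $5n$ generations, and at most $X^{5n}$ patches.

*Step 2: active intervals.* By Lemma 7, the active intervals of one patch split into at most $XK^{12}$ cells. Fix such a cell, with left end $x_0$, index $j$ and its sign. On it, $w$ is within $K^{-3}$ of a constant.

Suppose that $\tilde w$ is a piecewise polynomial with

$$|\tilde w-w|\le e,\qquad \varepsilon/B\le e\le K^{-3}.$$

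We reduce the error to $e/K$ while multiplying the number of pieces by at most $X^2$. By (11),

$$y(x)=w_j(x_0)+\int_{x_0}^xp_j^\pm\big(s,-(A\tilde w)_j(s)\big)\,ds$$

is within $C_0K^{-2}e$ of $w_j$. On each piece of $\tilde w$, the integrand is definable and bounded by $R$. Since $K^{-2}e/R\ge\varepsilon^3$, Lemma 4 with exponent $\gamma'/3$ approximates $y$ there within $K^{-2}e$, using $X$ pieces. Call the result $\tilde y$.

Return to the original variables. On each piece of $\tilde y$, delete equation $j$, and replace the source $u_j$ by $P_j+\sigma\tilde y$. The new system has $|J|-1$ equations and type $(C,M)$. By Lemma 1(a) and (c), it has a solution within $C_0K^{-2}e\sigma$ of $(u_i)_{i\ne j}$. Its data and this solution are bounded by a constant depending only on $B$ and $\Lambda$.

Apply the induction hypothesis to that solution, with exponent $\gamma'/3$ and tolerance $K^{-2}e\sigma\ge\varepsilon^3$. This takes $X$ pieces. All components of $w$ are now approximated within $C_0K^{-2}e\le e/K$, as required.

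After at most $n$ repetitions, $e\le\varepsilon/B$. The error in $u$ is then at most $\varepsilon$.

*Step 3: the count.* The total number of pieces is at most

$$X^{5n}\,(1+XK^{12}X^{2n})\le CX^{8n}K^{12}\le CM^{8na}\varepsilon^{-13/n}.$$

Since $13/n\le\gamma$, the induction is complete. □

The following standard argument lowers the degree without losing order (compare [18]).

***Lemma 8.*** *Let $k\ge1$ and $\gamma<1/(k+1)$. Let $P_0,\dots,P_{n_0}$ be continuous piecewise polynomials of degree at most $D$ on $\Omega$. Suppose that $P_n$ has at most $C2^{\gamma n}$ pieces and $\|P_n-\Phi\|\le C2^{-n}$. Put $\varepsilon=2^{-n_0}$. Then one can construct from them a continuous piecewise polynomial of degree $k$, with $O(\varepsilon^{-1/(k+1)})$ pieces and error $O(\varepsilon)$. This takes $O(\varepsilon^{-1/(k+1)})$ operations.*

**(Proof of Lemma 8)**

Put $P_{-1}=0$. On a cell $T'$ of the common refinement for $P_{n-1}$ and $P_n$, Markov's inequality bounds the $(k+1)$-th derivative of $P_n-P_{n-1}$ by $C2^{-n}|T'|^{-k-1}$.

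Let $T$ range over the common refinement of all the meshes. Put $m_T=\|P_{n_0}^{(k+1)}\|_{L^\infty(T)}$. Subadditivity of $t\mapsto t^{1/(k+1)}$ gives

$$\sum_T|T|\,m_T^{1/(k+1)}\le C\sum_n2^{\gamma n}\,2^{-n/(k+1)}\le C.$$

Cut $T$ into $1+\lfloor|T|(m_T/\varepsilon)^{1/(k+1)}\rfloor$ equal cells. On each, interpolate $P_{n_0}$ with degree $k$ at equally spaced nodes that include the ends. □

**(Proof of Theorem 1)**

Fix $\gamma>0$, and let $a$ be given by Proposition 1. By (A3), approximate the data within $\varepsilon$ by piecewise polynomials of some degree $d$, with

$$M\le C\varepsilon^{-\gamma/(a+1)}$$

pieces. This choice is possible because $a$ does not depend on $d$. The approximations of $f_i$ can be made continuous by piecewise linear corrections.

For small $\varepsilon$, the new system satisfies (3) with uniform constants. Its largest subsolution $u$ on $\Omega$ is uniformly bounded and Lipschitz. The two Hamiltonians differ by at most $C\varepsilon(1+|p|)$. Hence $u-C\varepsilon$ is a subsolution of the original system, and $\Phi-C\varepsilon$ is a subsolution of the new one. By Lemma 2,

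$$\|u-\Phi\|\le C\varepsilon.\tag{13}$$

On each of at most $CM$ intervals, $u$ solves a system of type $(d,M)$. Proposition 1 approximates it with $CM^{a+1}\varepsilon^{-\gamma}\le C\varepsilon^{-2\gamma}$ pieces in total. Thus $\Phi$ is rapidly approximable.

Interpolating $\Phi$ on each piece, at equally spaced nodes including the ends, makes the approximations continuous. This increases the error by a constant factor only. Lemma 8 completes the proof. □

## 3.6 Time-dependent target discharges

The finite-horizon model of [1] allows the target discharge to depend on time. We show that this alone can create too many singularities. The penalty below is convex and rapidly approximable, but it is not the indicator in (1).

Take $J=\{0,1\}$, $\lambda_{01}=\lambda_{10}=1$, $Q_0=2$, $Q_1=3$, $[\underline q,\bar q]=[1,5]$ and $\varpi=0$. For $m>0$, set

$$\Phi^{\rm fin}(v)=\inf_q\ \mathbb E_{v,0}\int_0^1e^{-\delta t}\Big\{\frac{|q_t-\hat q_{\alpha_t}(t)|^{m+1}}{m+1}+g(V_t)\Big\}dt,$$

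where $\hat q_0=Q_0$ and $\hat q_1(t)=Q_1+b(t)$.

***Theorem 2.*** *For all $m>0$ and $\delta>0$, there are $b\in C^\infty([0,1];[0,1])$ and a convex, Lipschitz, rapidly approximable $g$ such that*

$$\limsup_{N\to\infty}N^sE_{k,N}(\Phi^{\rm fin})=\infty$$

*for every degree $k$ and every $s>2m+2$.*

Freezing $b$ at any of its values gives a steady problem that satisfies (A1)–(A3).

**(Proof of Theorem 2)**

*Step 1: the target.* For integers $l\ge l_0$, with $l_0$ large, put

$$n=l^2,\qquad Z=2^{l^2},\qquad N=Z^n=2^{l^4},\qquad h=Z^{-l-n},\qquad \tau=2^{-l-1}/n .$$

Cut the time window $[2^{-l-1},2^{-l}]$ into $n$ stages of length $\tau$. Cut the second half of each stage into $2Z$ equal slots. In stage $j$, let $b$ have a bump of integral $Z^{-l-j}$ in each odd slot. All bumps are rescalings of one nonnegative smooth bump, and $b=0$ elsewhere.

The slots have length at least $Z^{-2}$, so $|b^{(r)}|\le C_rZ^{-l+2r+2}$ in this window. Thus $b$ is smooth, including at $t=0$. For large $l_0$ we have $b\le1$ and $\int b\le1/8$.

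Following the target gives $V_t=v-X_t$, where

$$X_t=\int_0^tb(s)\chi_{\{\alpha_s=1\}}\,ds.$$

The switching times form a Poisson process of rate one. Given $d_1,\dots,d_n\in\{1,\dots,Z\}$, consider the following event. In each stage $j$ of window $l$, the chain switches once in the first half, and once in the slot following bump $d_j$. It has no other switch in $[0,1]$. The probability is

$$\pi_l=e^{-1}\Big(\frac{\tau^2}{8Z}\Big)^n=N^{-1-o(1)}.$$

On this event, $X_t=\sum_jd_jZ^{-l-j}$ for $t\ge1/2$. These $N$ values form an arithmetic progression of step $h=N^{-1-o(1)}$ in $(0,2Z^{-l}]$.

*Step 2: the penalty.* Put

$$\mu_l=\tfrac12e^{-\delta}\pi_l,\qquad \omega_l=\mu_l^2Nh=N^{-2-o(1)},\qquad \beta_l=(\omega_l/l)^m,$$

$$v_l=\tfrac12+2^{-l},\qquad g(v)=\sum_{l\ge l_0}\beta_l(v-v_l)_+ .$$

For large $l_0$ we have $\beta_{l+1}\le\beta_l/2$. Truncating the series shows that $g$ is rapidly approximable. Its slope to the left of $v_{l-1}$ is at most $2\beta_l$. Let

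$$\Psi(v)=\mathbb E\int_0^1e^{-\delta t}g(v-X_t)\,dt .$$

For $l>l_0$ and $v\in[1/2,v_{l-1}]$, following the target is admissible and costs $\Psi(v)$. If a discharge deviates from the target by $r_t$, convexity gives

$$g(V_t)\ge g(v-X_t)-2\beta_l\int_0^t|r_s|\,ds.$$

Its cost is therefore at least

$$\Psi(v)+\mathbb E\int_0^1e^{-\delta t}\Big\{\frac{|r_t|^{m+1}}{m+1}-2\beta_l|r_t|\Big\}dt.$$

Minimizing the integrand, we obtain

$$|\Phi^{\rm fin}-\Psi|\le(2\beta_l)^{1+1/m}=O(\beta_l\omega_l/l)\quad\text{on }[1/2,v_{l-1}].\tag{14}$$

*Step 3: the lower bound.* The measure $\Psi''$ is nonnegative, with mass at most $2\beta_l$ on $(1/2,v_{l-1})$. By Step 1 it has $N$ atoms there, spaced $h$ apart, each of mass at least $\beta_l\mu_l$.

Consider the open intervals of length $h$ centered at these atoms. At least half of them have mass at most $4\beta_l/N$. A mesh with at most $N/4$ cells leaves one such interval $T$ free of knots.

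Let $\Pi$ be a polynomial of degree at most $k$, and put $e=\|\Psi-\Pi\|_{L^\infty(T)}/\beta_l$. We claim that $e\ge c_k\omega_l$ for some $c_k>0$. This is clear if $e>h/N$, since $\mu_lN\le1$.

Otherwise, $\Pi$ is within $5\beta_lh/N$ of an affine function on $T$. Markov's inequality gives $|\Pi''|\le C_k\beta_l/(Nh)$, where we take $C_k\ge2$. The second difference of $\Psi$ at the center of $T$, with step $t<h/2$, then yields

$$\mu_lt\le4e+C_kt^2/(Nh).$$

The choice $t=\mu_lNh/(2C_k)$ proves the claim.

Together with (14), for large $l$,

$$E_{k,N/4}(\Phi^{\rm fin})\ge\tfrac12c_k\beta_l\omega_l=N^{-2m-2-o(1)}.\qquad\square$$

# 4. Numerical computation

The proof of Proposition 1 uses the unknown solution to choose its cells. The algorithm below uses Theorem 1 only to bound its cost. Operations are counted as in Section 3.2.

***Theorem 3.*** *Assume (A1)–(A3). Assume also that, for each $\gamma$, the approximations of the data in Definition 1 can be produced in $O(\varepsilon^{-\gamma})$ operations. For every $k\ge1$ there is an algorithm that, given $N$, uses $O(N)$ operations and returns a continuous piecewise polynomial $U$ of degree $k$ on $O(N)$ cells, with*

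$$\|\Phi-U\|\le CN^{-(k+1)},\qquad \|\Phi'-U'\|_{L^1(\Omega)}\le CN^{-k}.$$

*If the $f_i$ are strongly convex, the discharge*

$$q_i^U(v)=\operatorname*{argmin}_{\underline q\le q\le\bar q}\{f_i(q)-qU_i'(v)\}$$

*is within $CN^{-k}$, in $L^1(\Omega)$, of the optimal discharge $q_i^*=q_i^\Phi$. The constants depend on $k$ and on the data.*

The additional assumption holds for (1), and for piecewise smooth data that can be evaluated and whose breakpoints are known.

## 4.1 Discretization

Put $\varepsilon=N^{-(k+1)}$, and fix a degree $D>k+1$ to be chosen later. Let $\mathcal I_T$ be interpolation of degree $D$ at equally spaced nodes of $T$, ends included. Let $\mathcal L$ be its Lebesgue constant, and put $\zeta=1/(12+12\mathcal L)$.

Replace the data by piecewise polynomials with $M\le C\varepsilon^{-1/D}$ pieces. By (13), we can arrange that the largest subsolution $u$ of the new system satisfies $\|u-\Phi\|\le\zeta\varepsilon$.

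Start from $P_0=0$ and a bound $\sigma_0\ge\|u\|$, and set $\sigma_n=2^{-n}\sigma_0$. We construct continuous piecewise polynomials with

$$\|u-P_n\|\le\sigma_n,\tag{15}$$

and stop when $\sigma_n\le\varepsilon$. Each round consists of a correction and a coarsening.

**Correction.** Define $w$ and $G$ by (6), with $P=P_n$, $\sigma=\sigma_n$ and $x=v$. The function $G$ is known, and $w$ is the largest subsolution on $\Omega$ of the normalized system.

Fix a small $\eta$, independent of $N$, with $1/\eta$ an integer. Apply Lemma 5 on each interval where $P_n$, $\varpi$ and the $g_i$ are polynomials. Denote the nodes by $x_0<\dots<x_{N_1}$. With $C_0$ from Lemma 5, set

$$\rho=\eta/N_1,\qquad \theta=(C_0+1)\eta\le1.$$

Let $l'=l\pm1$, and let $T$ be the cell between $x_l$ and $x_{l'}$. For each level $c$, consider

$$\int_Tp_i^+(x,c)\,dx\quad\text{if }l'=l-1,\qquad -\int_Tp_i^-(x,c)\,dx\quad\text{if }l'=l+1.$$

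Using Lemma 4, compute a number $\mu_{i,l,l'}(c)$ that exceeds this quantity by between $\rho$ and $2\rho$. Set it to $-\infty$ if $S_i(\cdot,c)$ is empty on the open cell. Taking running maxima makes it nondecreasing in $c$ and preserves these bounds.

The unknowns are vectors $Y_l=(Y_{i,l})_{i\in J}$ with entries in $\rho\mathbb Z\cap[-1,1]$. Let $c_{i,l}(Y)$ be the least level not below $\Lambda\theta-(AY_l)_i$. The scheme is the set of upwind inequalities

$$Y_{i,l}\le Y_{i,l'}+\min\big\{\theta,\ \mu_{i,l,l'}\big(c_{i,l}(Y)\big)\big\}.\tag{16}$$

Start from $Y\equiv1$. While an inequality fails, decrease the entry on its left side by $\rho$. When all hold, let $\tilde P$ be $P_n$ plus $\sigma_n$ times the piecewise linear interpolant of $Y$.

**Coarsening.** Starting from $\Omega$, bisect every cell $T$ for which

$$\|\tilde P-\mathcal I_T\tilde P\|_{L^\infty(T)}>\sigma_n/4.$$

On the accepted cells, set $P_{n+1}=\mathcal I_T\tilde P$.

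After the last round, apply the construction of Lemma 8 to obtain $U$.

## 4.2 Error and cost

***Lemma 9.*** *Assume (15). The iteration for (16) stays within $[-1,1]$ and stops after $O(N_1^3)$ operations. Its result satisfies $|Y_l-w(x_l)|\le C_0\eta$ at every node.*

**(Proof of Lemma 9)**

*Lower bound.* Round $w(x_l)$ down to $Y_l^*\in(\rho\mathbb Z)^J$. On either cell adjacent to $x_l$, Lemma 5 gives $|w-Y_l^*|\le\theta$. Hence $-(Aw)_i\le c_{i,l}(Y^*)$ there, so

$$w_i'\in S_i\big(x,c_{i,l}(Y^*)\big)\quad\text{almost everywhere.}$$

Integrating over the cell shows that $Y^*$ satisfies (16).

Suppose $Y\ge Y^*$ and $Y_{i,l}=Y^*_{i,l}$. The signs of the entries of $A$ give $c_{i,l}(Y)\ge c_{i,l}(Y^*)$. So the inequalities with left side $Y_{i,l}$ hold, and this entry is not decreased. Therefore $Y\ge Y^*\ge-1$ throughout the iteration.

Each entry is decreased at most $2/\rho$ times, and a search for a violated inequality takes $O(N_1)$ operations. This gives the stated cost.

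*Upper bound.* Let $Y$ be the result. On $T=[x_{l-1},x_l]$, let $c$ be the larger of $c_{i,l-1}(Y)$ and $c_{i,l}(Y)$. By (16), $Y_{i,l}-Y_{i,l-1}$ is within $2\rho$ of the interval

$$\Big[\int_Tp_i^-(x,c)\,dx,\ \int_Tp_i^+(x,c)\,dx\Big].$$

For a constant $t$, let $\pi_i(x)$ be the point of $S_i(x,c)$ nearest to $t$. As $t$ varies, $\int_T\pi_i$ takes every value in this interval. Choose $t$ so that the integral is within $2\rho$ of $Y_{i,l}-Y_{i,l-1}$. By Lemma 5(a), $\pi_i$ has constant sign on the open cell.

Put $y=Y_0+\int_0^x\pi$. Then

$$|y(x_l)-Y_l|\le2N_1\rho=2\eta.$$

Each $y_i$ is monotone on each cell, and neighboring values of $Y$ differ by at most $\theta$. Thus $|y-Y_l|\le3\theta$ on both cells adjacent to $x_l$. The definition of the levels now gives

$$Ay+G(x,y')\le(4\Lambda+1)\theta\quad\text{almost everywhere in }\Omega.$$

Since $w$ is the largest subsolution, $y\le w+(4\Lambda+1)\theta/\delta$. This proves the upper bound. □

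**(Proof of Theorem 3)**

By Lemmas 5 and 9, $\|u-\tilde P\|\le C_0\eta\sigma_n$. Choose $\eta$ so that $C_0\eta\le\zeta$. The acceptance test then gives

$$\|u-P_{n+1}\|\le(\zeta+1/4)\sigma_n\le\sigma_{n+1},$$

so (15) is maintained.

We next count the cells of $P_{n+1}$. Suppose that $\Phi$ is within $\zeta\sigma_n$ of a polynomial of degree $D$ on $T$. Then $\tilde P$ is within $3\zeta\sigma_n$ of it, and

$$\|\tilde P-\mathcal I_T\tilde P\|_{L^\infty(T)}\le3(1+\mathcal L)\zeta\sigma_n=\sigma_n/4.$$

So $T$ is accepted.

By Theorem 1, $\Phi$ has an approximation of degree $D$ and error $\zeta\sigma_n$ with at most $C2^{n/(D+1)}$ knots. Every rejected cell contains one of these knots in its interior. It also has length at least $\sigma_n/C$, because $\Phi$ is Lipschitz. Thus the bisection stops, and $P_{n+1}$ has at most

$$C(n+1)2^{n/(D+1)}\le C2^{n/D}\tag{17}$$

cells. They have length at least $\sigma_n/C$. Markov's inequality and the Lipschitz bound for $u$ give $\|P_{n+1}'\|\le C$. We may therefore take $R=C/\varepsilon$ in every round.

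By (17) and Lemma 5,

$$N_1\le C\varepsilon^{-1/D}M^a\log^2R .$$

The quadratures require relative accuracy $\rho/(2R)$, which is at least a fixed power of $\varepsilon$. By Lemma 4, with a small enough exponent, each costs at most $CM^a\varepsilon^{-1/D}$. Each acceptance test costs $O(N_1)$.

Together with Lemma 9, all $O(\log(1/\varepsilon))$ rounds cost at most $C\varepsilon^{-a'/D}$, where $a'$ is independent of $D$. Choose $D>k+1$ with $D\ge a'(k+1)$. The cost is then $O(N)$. By (15) and (17), Lemma 8 applies with $\gamma=1/D$. It gives $U$ with the asserted size, cost and maximum-norm error.

For the derivative, let $U^{(n)}$ be continuous approximations from Theorem 1, with $2^n$ pieces and error $O(2^{-(k+1)n})$. A polynomial of degree $k$ has variation at most $2k$ times its supremum on any interval. Therefore

$$\|(U^{(n+1)}-U^{(n)})'\|_{L^1}\le C2^{-kn}.$$

Summing gives $\|(\Phi-U^{(n)})'\|_{L^1}\le C2^{-kn}$. The same inverse estimate bounds $\|(U-U^{(n)})'\|_{L^1}$ by $CN^{-k}$ when $2^n\le N<2^{n+1}$.

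Finally, for strongly convex $f_i$, the minimizer of $f_i(q)-qp$ is a Lipschitz function of $p$. This proves the estimate for the discharge. □

## 4.3 Application

The steady model of Obara Dam in [1, Section 4.3] has inflows $Q_i=5i+2.5$ m³/s for $0\le i\le40$, and discharges in $[1,250]$ m³/s. It has $\varpi=0$ and a positive discount rate, so (A1) holds.

Its costs are (1) with $m_1=m_2=1$, with or without an additional one-sided quadratic penalty on large discharges. Both versions are strongly convex and satisfy (A2) and (A3). Theorem 3 therefore applies, whatever the estimated switching rates are.

For example, with $k=2$ the value function is computed to order three in the maximum norm. The optimal discharge is computed to order two in $L^1$. The first estimate holds across the kinks, at the jumps of the penalty, and at the empty and full states.

# 5. Conclusions

Under (A1)–(A3), neither the discontinuous penalty nor the coupling between regimes limits the attainable order for the steady optimality equation. Piecewise polynomials of degree $k$ reach order $k+1$, and they can be computed at linear cost in the real-number model. The proof rests on a local alternative between improving an approximation and eliminating a regime. Theorem 2 shows that the conclusion does not extend to all finite-horizon problems with smooth time-dependent targets.

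The method uses adaptive meshes and does not establish convergence of the fixed-grid WENO scheme of [1]. We have not estimated the constants, and those given by the proof deteriorate quickly with the number of regimes. Practical efficiency therefore remains to be examined. It is also open whether the order barrier occurs with the indicator penalty in (1), and whether Theorem 1 holds when the dam cannot control the largest floods.
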